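# A short proof of copositivity criteria for fourth order 3-dimensional symmetric tensors with entries ±1

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song and Liu stated criteria for the strict copositivity and the copositivity of two classes of 4th order 3-dimensional symmetric tensors with entries $\pm1$. We show that each criterion needs a correction in one subcase, and we give a short proof of both corrected criteria under the original hypotheses. Necessity is checked at five integer points. Sufficiency follows by merging two variables and applying three inequalities for $(u+v)^4$, together with the AM–GM inequality. No derivatives, discriminants or optimization problems are involved. As an application, we determine all copositive and all strictly copositive symmetric tensors of this size with entries $\pm1$.

**Keywords:** Copositivity, Fourth order tensors, Ternary quartic forms, Sign patterns

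## 1. Introduction

Copositive tensors are used in particle physics to decide whether a scalar potential is bounded below [1], and in combinatorics to bound the size of independent sets in uniform hypergraphs [2]. The notion is due to Qi [3].

**Definition 1.1.** For an $m$th order $n$-dimensional symmetric tensor $\mathcal T=(t_{i_1\cdots i_m})$, put $\mathcal Tx^m=\sum t_{i_1\cdots i_m}x_{i_1}\cdots x_{i_m}$. The tensor is

- (i) **copositive** if $\mathcal Tx^m\ge0$ for every $x\in\mathbb R^n_+$;
- (ii) **strictly copositive** if $\mathcal Tx^m>0$ for every nonzero $x\in\mathbb R^n_+$.

The case $m=2$ goes back to Motzkin [4]. For matrices with entries $\pm1$, copositivity is decided by one forbidden sign pattern.

**Theorem 1.1** (Baston [5]; see also Haynsworth–Hoffman [6]). *A symmetric matrix with entries $\pm1$ and unit diagonal is copositive exactly when none of its $3\times3$ principal submatrices has all off-diagonal entries equal to $-1$.*

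Hoffman–Pereira [7] extended this to entries $0,\pm1$. For 4th order tensors, dimension 2 is covered by the discriminant criteria of Ulrich–Watson [8] and Qi–Song–Zhang [9].

In dimension 3, Song–Liu [10] studied two classes of tensors with entries $\pm1$ and $t_{iiii}=1$. Their Theorem 3.4 concerns strict copositivity when all $t_{iiij}=1$. Its proof uses the equivalence with strict semi-positivity, due to Song–Qi [11], and analyses nine cubic gradient components. Their Theorem 3.8 concerns copositivity when all $t_{iijj}=1$. Its proof uses the discriminant criterion and three constrained minimization problems, whose solutions are reported without derivation. Sheng–Song [12] later treated further classes. They reduce strict copositivity to the absence of nonzero nonnegative roots of certain ternary quartics, which they assert without details.

In this paper we give an elementary proof of the two criteria of [10]. Neither can be proved exactly as printed, because each fails in one subcase where exactly two of $t_{1123},t_{1223},t_{1233}$ equal $-1$. The first omits a strictly copositive tensor (Remark 3.1), and the second admits tensors that are not copositive (Remark 3.2). Theorems 3.1 and 3.2 below are the corrected equivalences. They have the original hypotheses and agree with [10] in every other case.

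The whole proof consists of Lemmas 2.1 and 3.1 and Sections 3.1 and 3.2, and it uses none of the results quoted above. From [10] we take the entrywise comparison of tensors, the expansions around $(x_1+x_2\pm x_3)^4$, and three of the test points. The new step is to treat $x_1+x_2\pm x_3$ as a sum of only two terms, so that inequalities in two variables suffice. Afterwards we extend the criteria to all sign patterns (Theorem 3.3), which to our knowledge has not been done before.

## 2. Inequalities for 4th order 2-dimensional symmetric tensors

Put
$$g(u,v)=4u^3v-6u^2v^2+4uv^3 .$$

**Lemma 2.1.** *Let $u,v$ be real numbers.*

- (a) $(u+v)^4\ge 8uv^3$.
- (b) *If $u,v\ge0$, then $g(u,v)\ge2u^2v^2$ and $(u+v)^4\ge u^4+v^4+12u^2v^2$.*
- (c) *If $(u,v)\neq(0,0)$, then $(u+v)^4>\frac34u^4+6u^3v+8uv^3$.*

**Proof.** The three claims follow in turn from
$$
\begin{aligned}
(u+v)^4-8uv^3&=(u^2+2uv-v^2)^2+4u^2v^2,\\
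(u+v)^4-u^4-v^4-12u^2v^2&=g(u,v)=4uv(u-v)^2+2u^2v^2,\\
(u+v)^4-\tfrac34u^4-6u^3v-8uv^3&=\tfrac14(u^2-4uv+2v^2)^2+u^2v^2.\qquad\square
\end{aligned}
$$

The second identity appears in an equivalent form in [10, Section 2]. The next lemma is needed only for the extension in Section 3.3. It recovers [10, Lemma 2.2] and [12, Lemma 2.6] without discriminants.

**Lemma 2.2.** *A 4th order 2-dimensional symmetric tensor $\mathcal T$ with entries $\pm1$ and $t_{1111}=t_{2222}=1$ is copositive if and only if $t_{1122}=1$ or $t_{1112}=t_{1222}=1$. In that case*
$$\mathcal Tx^4\ge(x_1-x_2)^4\qquad(x\in\mathbb R^2_+).$$
*If moreover $1\in\{t_{1112},t_{1222}\}$, this inequality is strict for $x_1x_2>0$, and so $\mathcal T$ is strictly copositive.*

**Proof.** If the condition fails, the value at $(1,1)$ is at most $-4$. If it holds, then $\mathcal Tx^4-(x_1-x_2)^4$ equals $4(t_{1112}+1)x_1^3x_2+4(t_{1222}+1)x_1x_2^3$ when $t_{1122}=1$, and equals $2g(x_1,x_2)$ otherwise. $\square$

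## 3. Criteria for 4th order 3-dimensional symmetric tensors

Throughout this section, $\mathcal T=(t_{ijkl})$ is a 4th order 3-dimensional symmetric tensor with entries $\pm1$ and $t_{1111}=t_{2222}=t_{3333}=1$, and $x\in\mathbb R^3_+\setminus\{0\}$.

Let $\nu$ be the number of entries equal to $-1$ among $t_{1123},t_{1223},t_{1233}$. Permuting the indices does not affect (strict) copositivity, so we number them in such a way that
$$t_{1123}\le t_{1223}\le t_{1233}.$$
Thus the first $\nu$ of these three entries are $-1$ and the others are $1$. Put
$$s=x_1+x_2+x_3,\qquad d=x_1+x_2-x_3 .$$
The form $s^4$ belongs to the tensor with all entries $1$. The form $d^4$ belongs to the tensor with entry $-1$ at
$$1113,\quad1333,\quad2223,\quad2333,\quad1123,\quad1223$$
and entry $1$ elsewhere. For distinct $i,j,k$, changing $t_{iiij}$, $t_{iijj}$ or $t_{iijk}$ from $1$ to $-1$ decreases $\mathcal Tx^4$ by
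$$8x_i^3x_j,\qquad12x_i^2x_j^2,\qquad24x_i^2x_jx_k,\tag{3.1}$$
respectively. In each sufficiency case of Sections 3.1 and 3.2, the first bound is obtained in the same way. We replace every entry not known to be $1$ by $-1$, and compare the result with $s^4$ or $d^4$ using (3.1).

**Lemma 3.1.** *If all the entries listed in one row of the following table equal $-1$, then $\mathcal T$ is not copositive.*

| Row | Entries | $x$ | Upper bound for $\mathcal Tx^4$ |
|---|---|---|---|
| 1 | $t_{1123},t_{1223},t_{1122},t_{1133}$ | $(6,5,3)$ | $14^4-12960-10800-10800-3888=-32$ |
| 2 | $t_{1123},t_{1223},t_{1233},t_{1122}$ | $(1,1,1)$ | $3^4-24-24-24-12=-3$ |
| 3 | $t_{1123},t_{1112},t_{1113}$ | $(3,1,1)$ | $5^4-216-216-216=-23$ |
| 4 | $t_{1123},t_{1223},t_{1112},t_{1222}$ | $(2,2,1)$ | $5^4-192-192-128-128=-15$ |
| 5 | $t_{1123},t_{1223},t_{1233},t_{1112}$ | $(4,3,2)$ | $9^4-2304-1728-1152-1536=-159$ |

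**Proof.** The value $\mathcal Tx^4$ is at most $s^4$ minus the terms (3.1) of the listed entries. This gives the last column. $\square$

The points in rows 2, 3 and 5 are taken from [10].

### 3.1. The criterion for strict copositivity

**Theorem 3.1.** *Suppose that $t_{iiij}=1$ for all $i\ne j$. Then $\mathcal T$ is strictly copositive if and only if one of the following holds:*

1. $\nu\le1$;
2. *$\nu=2$, and $t_{1122}=1$ or $t_{1133}=t_{2233}=1$;*
3. *$\nu=3$ and $t_{1122}=t_{1133}=t_{2233}=1$.*

**Proof.** *Necessity.* If $\nu=2$ and (2) fails, then row 1 of Lemma 3.1 applies, possibly after interchanging the indices 1 and 2. If $\nu=3$ and (3) fails, then row 2 applies after a permutation of the indices.

*Sufficiency.* (1) Applying Lemma 2.1(b) to $(x_1,x_2+x_3)$ and then to $(x_2,x_3)$ gives
$$
\begin{aligned}
\mathcal Tx^4&\ge s^4-12x_1^2(x_2+x_3)^2-12x_2^2x_3^2\\
&\ge x_1^4+(x_2+x_3)^4-12x_2^2x_3^2\ \ge\ x_1^4+x_2^4+x_3^4>0 .
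\end{aligned}
$$

(2) If $t_{1122}=1$, then by Lemma 2.1(b),
$$\mathcal Tx^4\ge d^4+2g(x_1,x_3)+2g(x_2,x_3)\ge d^4+4x_3^2(x_1^2+x_2^2).$$
The last term vanishes only if $x_3=0$ or $x_1=x_2=0$, and then $d\ne0$. Hence $\mathcal Tx^4>0$.

If $t_{1133}=t_{2233}=1$, put $w=x_1+x_2$. Since $x_1x_2\le w^2/4$, Lemma 2.1(c) gives
$$s^4-12x_1^2x_2^2-24x_1x_2x_3w\ \ge\ (w+x_3)^4-\tfrac34w^4-6w^3x_3\ >\ 8wx_3^3.\tag{3.2}$$
The left side is a lower bound for $\mathcal Tx^4$, so $\mathcal Tx^4>0$.

(3) By the AM–GM inequality, $\mathcal Tx^4=s^4-24x_1x_2x_3s\ge s^4-\frac{24}{27}s^4>0$. $\square$

**Remark 3.1.** The alternative $t_{1133}=t_{2233}=1$ in (2) is missing from [10, Theorem 3.4]. Take $t_{1122}=t_{1123}=t_{1223}=-1$ and all other entries $1$. This tensor satisfies none of the conditions listed there, but it is strictly copositive by (3.2).

### 3.2. The criterion for copositivity

**Theorem 3.2.** *Suppose that $t_{iijj}=1$ for all $i\ne j$. Then $\mathcal T$ is copositive if and only if one of the following holds:*

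1. $\nu=0$;
2. *$\nu=1$ and $1\in\{t_{1112},t_{1113}\}$;*
3. *$\nu=2$ and each of the sets $\{t_{1112},t_{1113}\}$, $\{t_{1222},t_{2223}\}$, $\{t_{1112},t_{1222}\}$ contains $1$;*
4. *$\nu=3$ and $t_{iiij}=1$ for all $i\neq j$.*

**Proof.** *Necessity.* For $\nu=1$, use row 3 of Lemma 3.1. For $\nu=2$, use row 3, row 3 with the indices 1 and 2 interchanged, and row 4. For $\nu=3$, use row 5 and its permutations.

*Sufficiency.* We first show that
$$h:=d^4-8x_1x_2^2(x_2-3x_3)\ge0 .$$
This is clear if $x_2\le3x_3$. Otherwise, Lemma 2.1(a) with $(u,v)=(x_1,x_2-x_3)$ gives
$$h\ge8x_1\big[(x_2-x_3)^3-x_2^2(x_2-3x_3)\big]=8x_1x_3^2(3x_2-x_3)\ge0 .$$

(1) The hypothesis is invariant under all permutations of the indices, so we may assume $x_1\le x_3$. Then $\mathcal Tx^4\ge h+8x_1^2x_2(3x_3-x_1)\ge0$.

(2) Interchanging the indices 2 and 3 if necessary, we have $t_{1112}=1$. Then $\mathcal Tx^4\ge h\ge0$.

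(3) Interchanging the indices 1 and 2 if necessary, we have $t_{1112}=1$. If $t_{1222}=1$, then $\mathcal Tx^4\ge d^4\ge0$. Otherwise $t_{2223}=1$, and Lemma 2.1(a) with $(u,v)=(x_1-x_3,x_2)$ gives
$$\mathcal Tx^4\ge d^4-8(x_1-x_3)x_2^3\ge0 .$$

(4) This is the tensor of Theorem 3.1(3). $\square$

**Remark 3.2.** The condition on $\{t_{1112},t_{1222}\}$ in (3) is missing from [10, Theorem 3.8]. Take $t_{1112}=t_{1222}=t_{1123}=t_{1223}=-1$ and all other entries $1$. This tensor satisfies condition (3) of that theorem, since $t_{1113}=t_{2223}=1$. However, $\mathcal Tx^4=-15$ at $x=(2,2,1)$.

The inequality behind case (1), namely $8\sum_{i<j}x_ix_j(x_i^2+x_j^2)\le s^4$, is well known. It is the three-variable case of Problem 2 of the 1999 International Mathematical Olympiad [13].

### 3.3. Applications to general tensors

The proof of the two criteria is now complete. We next remove their hypotheses on $t_{iiij}$ and $t_{iijj}$. The standing assumption $t_{iiii}=1$ loses nothing, since it is necessary for copositivity.

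**Theorem 3.3.** *The tensor $\mathcal T$ is copositive if and only if every pair $i\ne j$ satisfies $t_{iijj}=1$ or $t_{iiij}=t_{ijjj}=1$, and one of the following holds:*

1. $\nu=0$;
2. *$\nu=1$ and $1\in\{t_{1112},t_{1113}\}$;*
3. *$\nu=2$, $1\in\{t_{1112},t_{1222}\}$, and for each $i\in\{1,2\}$ there is $j\neq i$ with $t_{iiij}=t_{iijj}=1$;*
4. *$\nu=3$ and $t_{iiij}=t_{iijj}=1$ for all $i\ne j$.*

*A copositive $\mathcal T$ is strictly copositive if and only if no pair $i\neq j$ has $t_{iiij}=t_{ijjj}=-1$.*

**Proof.** *Necessity.* The condition on pairs follows from Lemma 2.2. Rows 2–5 of Lemma 3.1 give (2), (4) and the condition $1\in\{t_{1112},t_{1222}\}$ in (3).

Suppose that $\nu=2$ and the last condition in (3) fails, say for $i=1$. Then one of $t_{1112},t_{1122}$ and one of $t_{1113},t_{1133}$ equal $-1$. Rows 1 and 3 exclude two of the four possibilities. The other two are excluded in the same way:

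- If $t_{1122}=t_{1113}=-1$, then $\mathcal Tx^4\le5^4-384-192-64=-15$ at $(2,2,1)$.
- If $t_{1112}=t_{1133}=-1$, then $\mathcal Tx^4\le14^4-22176-10976-5292=-28$ at $(7,4,3)$.

*Sufficiency.* To *lower* the pair $\{i,j\}$ means to replace $(t_{iiij},t_{iijj},t_{ijjj})$ by $(-1,1,-1)$. By Lemma 2.2, this does not increase $\mathcal Tx^4$.

(1) Lower all three pairs and apply Theorem 3.2(1).

(2) By symmetry, assume $t_{1112}=1$. Lower $\{1,3\}$ and $\{2,3\}$. If $t_{1122}=1$, apply Theorem 3.2(2). Otherwise $t_{1222}=1$, and the resulting form is
$$d^4-12x_1x_2^2(x_1-2x_3).\tag{3.3}$$
This is nonnegative if $x_1\le2x_3$. If $x_1>2x_3$, then Lemma 2.1(b) gives $d^4\ge12(x_1-x_3)^2x_2^2$, so (3.3) is at least $12x_2^2x_3^2\ge0$.

(3) Suppose first that $t_{1122}=1$, and by symmetry that $t_{1112}=1$. Lower $\{1,3\}$. If $t_{1222}=1$, lower $\{2,3\}$ as well; otherwise $t_{2223}=t_{2233}=1$ by hypothesis. In both cases Theorem 3.2(3) applies.

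If instead $t_{1122}=-1$, the only entries that can equal $-1$ are $t_{1122},t_{1123},t_{1223},t_{1333},t_{2333}$. Then $\mathcal T$ is strictly copositive by (3.2).

(4) Here $\mathcal T$ is strictly copositive by Theorem 3.1(3).

*Strictness.* Let $\mathcal T$ be copositive. If $t_{iiij}=t_{ijjj}=-1$, the form restricts to $(x_i-x_j)^4$ on a coordinate plane, so $\mathcal T$ is not strictly copositive.

Suppose there is no such pair. By Lemma 2.2, $\mathcal Tx^4>0$ whenever some coordinate of $x$ vanishes. In every case above where strict copositivity was not already shown, we lowered $\{1,3\}$ and arrived at a nonnegative form. By Lemma 2.2 this lowering strictly decreases the value when all coordinates are positive, so $\mathcal Tx^4>0$ there too. $\square$

Theorem 3.3 contains [12, Theorem 3.2], which is the case $t_{iijj}=1$, $t_{iiij}t_{ijjj}=-1$ for all $i\neq j$. The diagonal scaling of [10, Section 3.3] turns it into a test for tensors with arbitrary real entries.

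**Corollary 3.4.** *Let $\mathcal A=(a_{ijkl})$ be a 4th order 3-dimensional symmetric tensor with all $a_{iiii}>0$. Suppose that some (strictly) copositive $\mathcal T$ from Theorem 3.3 satisfies*
$$a_{ijkl}\ge t_{ijkl}\,(a_{iiii}a_{jjjj}a_{kkkk}a_{llll})^{1/4}\quad\text{for all }i,j,k,l .$$
*Then $\mathcal A$ is (strictly) copositive.*

**Proof.** For $y\in\mathbb R^3_+$ and $x_i=a_{iiii}^{1/4}y_i$, we have $\mathcal Ay^4\ge\mathcal Tx^4$. $\square$

### 3.4. Two ternary quartic inequalities

The estimates of (3.2) and (3.3) add the following inequalities to those listed in [10, Section 3.4].

**Corollary 3.5.** *For nonnegative $x_1,x_2,x_3$, not all zero,*

- (i) $(x_1+x_2+x_3)^4>12x_1^2x_2^2+8x_3(x_1+x_2)(3x_1x_2+x_3^2)$;
- (ii) $(x_1+x_2-x_3)^4\ge12x_1x_2^2(x_1-2x_3)$.

## 4. Conclusions

After one correction each, the two criteria of Song and Liu follow from five evaluations, three identities in two variables and the AM–GM inequality. The same method decides copositivity and strict copositivity for every 4th order 3-dimensional symmetric tensor with entries $\pm1$.
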